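# One Triplet in Four: Worst-Case Limits of Mahalanobis Matching under ℓ₁ and Other Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking based metric learning fits a Mahalanobis distance to triplets that are often annotated by a different distance. We ask how good the best fit must be when that distance is a norm on $\mathbb R^d$. For ℓ₁ annotation, some Mahalanobis distance always satisfies a quarter of the triplets, and this fraction is optimal as $d\to\infty$. For a family of norms, a dimension-free fraction is guaranteed exactly when the norms embed linearly into $\ell_{1/2}$ with bounded distortion. We also study rankings of points drawn independently from a density. In the worst case over norms and densities, the best attainable Kendall and Spearman coefficients tend to exactly $-2/3$ and $-3/4$. For ℓ₁, we give densities on which both coefficients tend to zero uniformly over all quadratic forms.

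## 1. Introduction

Retrieval systems commonly learn a positive semi-definite (PSD) matrix from comparisons of the form "$x$ is closer to $x^+$ than to $x^-$". The BodyPrint descriptor of Wang *et al.* [17] does this for human body shapes. On the CAESAR data, it orders scans by the accumulated error of 22 measured attributes and learns from the resulting triplets. It reaches a Kendall coefficient of 0.741 and a Spearman coefficient of 0.892. The loss bounds in [17] compare the learner with the best PSD matrix. They leave open how good that matrix is, since an accumulated error need not be a quadratic form.

In this paper we study that question in a favorable setting. The annotation is a noise-free norm of the descriptor difference, and data and computation are unlimited. No formula for the accumulated error is given in [17]. We read it as an ℓ₁ distance and treat other norms as well.

First, for arbitrary sets of ℓ₁ triplets, the best dimension-free guarantee is exactly $1/4$ (Theorems 1 and 2). A matrix of rank one always attains it, although the distortion between $\ell_1^d$ and Euclidean space is $\sqrt d$. On some sets every PSD matrix is wrong nearly three times out of four, while an unconstrained matrix is almost always right. Second, we characterize the norms that admit any dimension-free guarantee (Theorem 3).

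Third, we consider the protocol of [17], where queries and database come from one population. For populations with a density, we find the limiting worst-case values of both rank correlations over all norms (Theorems 4 and 5). For ℓ₁, we show that no positive correlation can be guaranteed independently of the dimension (Theorem 6).

The negative results concern constructed data in high dimension. They limit what any algorithm with a Mahalanobis output can promise, and do not bound its score on CAESAR itself.

## 2. Related Work

Statistical analyses of metric learning [9, 16] bound the excess risk over the best matrix in a class. We study the risk of the best matrix. Distortion of linear maps from $\ell_p$ into Euclidean space is studied in [10], and our examples use the same familiar contrast between sparse and dense vectors. Naor [13] obtains small average distortion for the square root of any norm by nonlinear maps. Those results concern the values of distances, whereas matching depends on their order.

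Ordinal embedding [3, 4] places each item freely. The closest lower bound we know is by Arvanitakis *et al.* [2], who show that too small a dimension can force the triplet accuracy down to $1/2+\varepsilon$. In their model $1/2$ is always attainable. We show that linear maps of given features can fall well below it, whatever the output dimension. Sao [14] studies rankings under random projections of Gaussian data. Our upper bounds hold for the best map.

We use the stable projections of Indyk [8]. Li *et al.* [12] bound the probability that the projections of two nonnegative vectors differ in sign. We need a sharp bound for arbitrary vectors under a hypothesis on their norms. Andoni *et al.* [1] characterize the norms with small sketches by embeddings into $\ell_{1-\varepsilon}$. Theorem 3 is modeled on their result and shares its use of duality and randomly signed sums, here in the form of the LePage series [11]. Theorem 4 uses the normalization of Tyler [15] and Forster [6].

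## 3. Triplet Accuracy under ℓ₁ Annotation

Write $|\cdot|$ for the Euclidean norm, $\langle w,w'\rangle_M=w^TMw'$ and $q_M(w)=w^TMw$. The letters $c,C$ denote positive absolute constants that may change between lines. Constants with a subscript $p$ may depend on $p$.

Let $X=(\mathbb R^d,\|\cdot\|)$. We identify a triplet $(x,x^+,x^-)$ with the pair $a=x-x^-$, $b=x-x^+$. It is *annotated by $X$* if $\|a\|>\|b\|$, and $M$ *satisfies* it if $q_M(a)>q_M(b)$. The *accuracy* of $M$ on a distribution $P$ of annotated triplets is the probability that it satisfies one. The guaranteed accuracy is

$$\alpha(X)=\inf_P\ \sup_{M\succeq0}\ P\big(q_M(a)>q_M(b)\big).\tag{1}$$

These events are halfspaces in the matrix $aa^T-bb^T$. By Vapnik–Chervonenkis uniform convergence, finite training lists therefore give the same infimum.

### 3.1. Guarantee from One Projection

A *standard $p$-stable* variable has characteristic function $e^{-|s|^p}$. Let $f(w)=\sum_iZ_iw_i$, where the $Z_i$ are independent standard $p$-stable variables. With $u=a+b$ and $v=a-b$,

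$$f(a)^2-f(b)^2=f(u)f(v).\tag{2}$$

The annotation says that $\|u+v\|>\|u-v\|$. This condition alone bounds the probability that $f(u)$ and $f(v)$ have opposite signs.

**Theorem 1.** *Let $1\le p\le2$. If $\|a\|_p>\|b\|_p$, then $\Pr(|f(a)|>|f(b)|)\ge1/4$. Hence, for every matrix $A$ and every distribution of triplets with $\|Aa\|_p>\|Ab\|_p$, some PSD matrix of rank one has accuracy at least $1/4$.*

All proofs are given in the supplemental material that follows the references.

### 3.2. A Matching Construction

Let $k=\lfloor d^{3/4}\rfloor$ and $\kappa=1+d^{-1/4}$. Partition the coordinates uniformly at random into sets $S,S',R$ with $|S|=|S'|=k$. Given the partition, draw $w$ and $w'$ with independent centered Gaussian coordinates and the following standard deviations.

| | $S$ | $S'$ | $R$ |
|---|---|---|---|
| $w$ | $1$ | $0$ | $1/d$ |
| $w'$ | $0$ | $1$ | $1/d$ |

For a small $\delta>0$, put

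$$b=w,\qquad a=(1-\delta)w+\delta\kappa w',\tag{3}$$

and let $P$ be the law of $(a,b)$ conditioned on $\|a\|_1>\|b\|_1$. The step from $w$ toward $\kappa w'$ almost always increases the ℓ₁ norm. To increase $q_M$, it essentially needs $\langle w,w'\rangle_M>q_M(w)$, which is one of four disjoint, equally likely events.

**Theorem 2.** *For all large $d$ there is $\delta>0$ such that every nonzero $M\succeq0$ has*

$$P\big(q_M(a)\ge q_M(b)\big)\le\tfrac14+Cd^{-1/4},$$

*while $-I$ has accuracy at least $1-Cd^{-1/4}$. In particular, $\frac14\le\alpha(\ell_1^d)\le\frac14+Cd^{-1/4}$.*

### 3.3. Remark on the PSD Constraint

Suppose an online learner receives $T$ independent triplets from $P$ and chooses a PSD matrix before each one, as in [17]. A violated triplet has hinge loss at least one. The expected sum of squared hinge losses is therefore at least $(3/4-Cd^{-1/4})T$, whatever the update rule. Since $-I$ is almost always right, the errors are due to the PSD constraint. The hard triplets are near ties in ℓ₁, which annotation by rank does not exclude.

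## 4. Extension to General Norms

Let $D(X)$ be the infimum of the numbers $\Delta$ for which finitely many linear functionals $f_j$ satisfy

$$\|w\|\le N(w):=\Big(\sum_j|f_j(w)|^{1/2}\Big)^2\le\Delta\|w\|\qquad\text{for all }w.\tag{4}$$

This is the distortion of linear embedding of $X$ into $\ell_{1/2}$. It determines the guaranteed accuracy up to a power.

**Theorem 3.** *Every finite-dimensional normed space $X$ satisfies*

$$c\,D(X)^{-2}\le\alpha(X)\le C\,D(X)^{-1/2}.$$

*In particular, $\alpha(\ell_p^d)\le Cd^{1/(2p)-1/4}$ for $2<p\le\infty$.*

This connects metric learning with sketching. If $X$ has distance sketches of size $s$ and approximation $K$, then it embeds linearly into $\ell_{3/4}$ with distortion $O(sK)$ [1, Theorem 1.2]. Stable variables embed finite-dimensional subspaces of $\ell_{3/4}$ almost isometrically into $\ell_{1/2}$. Conversely, $\ell_{1/2}$ has sketches of constant size and approximation [8].

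Thus *a family of norms has $\inf\alpha>0$ if and only if it has sketches of constant size and constant approximation*. The trace norm and the planar earth mover's norm have no such sketches [1, Corollaries 1.5 and 1.6], so $\inf\alpha=0$ for both families.

## 5. Rank Correlation

### 5.1. Evaluation Metric

Let $\mu$ have a density on $\mathbb R^d$, and draw $x,y,y',z$ independently from it. Put

$$\sigma(x;y,z)=\operatorname{sign}(\|x-y\|-\|x-z\|),$$

and define $\sigma_M$ in the same way from $q_M$. The population Kendall and Spearman coefficients, averaged over the query $x$, are

$$\tau(M)=\mathbb E\,\sigma(x;y,z)\sigma_M(x;y,z),\qquad\rho(M)=3\,\mathbb E\,\sigma(x;y,y')\sigma_M(x;y,z).\tag{5}$$

For symmetric $M\neq0$, ties have probability zero.

### 5.2. Results for Arbitrary Norms

After a suitable linear map, three independent points are nearly orthogonal. A Gaussian projection of the triangle they form cannot be wrong too often at all three vertices. This gives a guarantee even for norms with very small $\alpha$.

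**Theorem 4.** *For $d\ge3$, every norm on $\mathbb R^d$ and every $\mu$ with a density,*

$$\sup_M\tau(M)\ge-\frac23-\frac5{\sqrt d},\qquad\sup_M\rho(M)\ge-\frac34-\frac{15}{\sqrt d},$$

*where $M$ ranges over PSD matrices of rank one.*

To match these values, fix $2<p<\infty$ and put $\gamma=\frac13(\frac12-\frac1p)$. Independently draw $t$ uniform in $[0,1]$, a standard Gaussian vector $G$, a uniform sign $\xi$ and a uniform coordinate $J$. Set

$$x=s(t)\,G+(2-t)\,\xi e_J,\qquad s(t)=d^{\gamma(1+t)-1/2}.\tag{6}$$

The $\ell_p$ norm is dominated by the spike, which shrinks with $t$. Every nonzero PSD form is dominated by the Gaussian part, which grows with $t$.

**Theorem 5.** *For the $\ell_p$ norm with $2<p<\infty$, the law (6) and all large $d$, every nonzero $M\succeq0$ has*

$$\tau(M)\le-\frac23+\frac{C_p}{\ln d},\qquad\rho(M)\le-\frac34+\frac{C_p}{\ln d}.$$

### 5.3. Results for ℓ₁

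Let $\eta=d^{-5/12}$ and draw $t$ and $G$ as before. Given $t$, draw $W_1,\dots,W_d$ independently of each other and of $G$. Each equals $1$ with probability $1-\eta t$, and equals $\frac12$ or $\frac32$ with probability $\eta t/2$ each. Set

$$x_i=\sqrt{W_i}\,G_i.\tag{7}$$

The parameter $t$ governs the ℓ₁ ranking but leaves the covariance unchanged.

**Theorem 6.** *For the ℓ₁ norm and the law (7), every nonzero symmetric $M$, PSD or not, has $|\tau(M)|,|\rho(M)|\le Cd^{-1/12}$.*

## 6. Conclusion

For ℓ₁ annotation, the optimal dimension-free triplet guarantee of a Mahalanobis distance is $1/4$. Over all norms and densities, the optimal Kendall and Spearman guarantees tend to $-2/3$ and $-3/4$. Two gaps remain. The exponents in Theorem 3 do not match. For ℓ₁ alone, Theorems 1 and 6 place the worst-case Kendall coefficient between $-1/2$ and $o(1)$, and we have not determined its value.

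## References

[1] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *STOC*, 2015. arXiv:1411.2577.

[2] D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. In *ICML*, 2026. arXiv:2605.03346.

[3] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B*, 2005.

[4] V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

[5] L. Dümbgen, M. Pauly, and T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys*, 2015.

[6] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 2002.

[7] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

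[8] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[9] L. Jain, B. Mason, and R. Nowak. Learning low-dimensional metrics. In *NIPS*, 2017.

[10] J. R. Lee, M. Mendel, and A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European J. Combin.*, 2005.

[11] R. LePage, M. Woodroofe, and J. Zinn. Convergence to a stable distribution via order statistics. *Ann. Probab.*, 1981.

[12] P. Li, G. Samorodnitsky, and J. Hopcroft. Sign stable projections, sign Cauchy projections and chi-square kernels. arXiv:1308.1009, 2013.

[13] A. Naor. An average John theorem. arXiv:1905.01280, 2019.

[14] P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.

[15] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

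[16] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[17] J. Wang, K. Ma, V. K. Singh, T. Huang, and T. Chen. BodyPrint: Pose invariant 3D shape matching of human bodies. In *ICCV*, 2015.

## Supplemental Material

We use the classical Gaussian sign formula (see [7]). For a standard Gaussian vector $g$ and nonzero $u,v$,

$$\mathbb E\operatorname{sign}(\langle g,u\rangle\langle g,v\rangle)=1-\tfrac2\pi\angle(u,v).\tag{8}$$

### A. Proof of Theorem 1

The first lemma is a routine Fourier inversion. The second is the extremal inequality that produces the constant.

**Lemma 1.** *For $1\le p\le2$ and linearly independent $u,v$,*

$$\mathbb E\operatorname{sign}(f(u)f(v))=\frac2{\pi^2}\int_0^\infty\ln\frac{\|u+tv\|_p}{\|u-tv\|_p}\,\frac{dt}t.$$

*Proof.* The integrals $\frac2\pi\int_0^L\sin(sy)\,ds/s$ are uniformly bounded and tend to $\operatorname{sign}y$. Since $\mathbb E\cos f(w)=e^{-\|w\|_p^p}$, the expectation equals

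$$\lim_{L\to\infty}\frac2{\pi^2}\int_0^L\!\!\int_0^L\Big(e^{-\|su-rv\|_p^p}-e^{-\|su+rv\|_p^p}\Big)\frac{ds\,dr}{sr}.$$

On the whole quadrant, substitute $r=ts$. For fixed $t$ the integrand has constant sign, and Frullani's formula evaluates the integral over $s$ as the stated logarithm. That logarithm is continuous, $O(t)$ at zero and $O(1/t)$ at infinity. The double integral thus converges absolutely, which justifies passing to the limit. ∎

**Lemma 2.** *In any normed space, let $u,v$ be nonzero with $\|u+v\|\ge\|u-v\|$. Put $\varphi(t)=\big\|u/\|u\|+t\,v/\|v\|\big\|$. Then $\varphi(t)\ge\min(1,t)$ for $t>0$. If $u,v$ are linearly independent, then also*

$$\int_0^\infty\ln\frac{\varphi(-t)}{\varphi(t)}\,\frac{dt}t\le\frac{\pi^2}4.$$

*Proof.* The function $\varphi$ is convex, $\varphi(0)=1$, and $\varphi(t_0)\ge\varphi(-t_0)$ at $t_0=\|v\|/\|u\|$. Hence $\varphi(t_0)=1+\beta t_0$ for some $\beta\in[0,1]$.

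For $t\ge t_0$, convexity gives $\varphi(t)\ge1+\beta t$. The triangle inequality gives $\varphi(t)\ge t-1$ and $\varphi(-t)\le1+t$. Therefore

$$\ln\frac{\varphi(-t)}{\varphi(t)}\le\ln\frac{1+t}{\max(1+\beta t,\,t-1)}=\int_\beta^1\frac{t\,\mathbf 1[t<\frac2{1-s}]}{1+st}\,ds.\tag{9}$$

For $0<t\le t_0$, convexity gives $\varphi(-t)\le1+\beta t$, and then $\varphi(t)\ge2-\varphi(-t)\ge1-\beta t$. The convex function $r\mapsto\big\|ru/\|u\|+v/\|v\|\big\|$ equals $1$ at zero, and is at least as large at $1/t_0$ as at $-1/t_0$. It is therefore at least $1$ for $r\ge1/t_0$, which says that $\varphi(t)\ge t$. This completes the first claim and gives

$$\ln\frac{\varphi(-t)}{\varphi(t)}\le\ln\frac{\max(1+\beta t,\,t)}{\max(1-\beta t,\,t)}=\int_0^\beta\left(\frac{t\,\mathbf 1[t<\frac1{1-s}]}{1+st}+\frac{t\,\mathbf 1[t<\frac1{1+s}]}{1-st}\right)ds.\tag{10}$$

The right sides of (9) and (10) are nonnegative for all $t>0$. We may therefore bound the integral by integrating both over $(0,\infty)$ against $dt/t$. For fixed $s$, the two integrals over $t$ coincide:

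$$\int_0^{2/(1-s)}\!\frac{dt}{1+st}=\int_0^{1/(1-s)}\!\frac{dt}{1+st}+\int_0^{1/(1+s)}\!\frac{dt}{1-st}=\frac1s\ln\frac{1+s}{1-s}.$$

For every $\beta$, the total is thus $\int_0^1\frac1s\ln\frac{1+s}{1-s}\,ds=2\sum_{j\ge0}(2j+1)^{-2}=\pi^2/4$. ∎

Now take $u=a+b$ and $v=a-b$. Both are nonzero, and $\|u+v\|_p>\|u-v\|_p$. If $v=\lambda u$, then $\lambda>0$ and (2) is positive almost surely.

Otherwise, the integral in Lemma 1 is unchanged by positive rescaling of $u$ and $v$. Lemma 2 then gives $\mathbb E\operatorname{sign}(f(u)f(v))\ge-1/2$. Since $f(u)f(v)\ne0$ almost surely, (2) is positive with probability at least $1/4$.

Finally, apply this to $(Aa,Ab)$ and average over the triplets. Some realization of the form $w\mapsto f(Aw)^2$ has accuracy at least $1/4$. ∎

### B. Proof of Theorem 2

We work with the unconditioned law (3) until the last step. Put $\varepsilon=d^{-1/4}$.

**The annotation.** For $0<\delta<1$,

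$$\|a\|_1-\|b\|_1\ge\delta\big(\kappa\|w'_{S'}\|_1-\kappa\|w'_R\|_1-\|w\|_1\big).$$

The bracket has mean at least $\varepsilon k\sqrt{2/\pi}-3$ and variance $O(k)$. By Chebyshev's inequality, it is positive except with probability $O(1/(\varepsilon^2k))=O(\varepsilon)$.

**An infinitesimal step.** Fix a nonzero $M\succeq0$, and let $E_M$ be the event $\kappa\langle w,w'\rangle_M\ge q_M(w)$. It is covered by three events.

1. *$q_M(w)=0$.* Choose $i$ with $M_{ii}>0$. If $i\notin S'$, then $w_i$ has a density given the partition and the other coordinates, so $M^{1/2}w\ne0$ almost surely. The probability is at most $k/d\le\varepsilon$.

2. *$0<q_M(w)/\kappa\le\langle w,w'\rangle_M\le q_M(w)$.* Given the partition and $w$, the inner product is a centered Gaussian, possibly zero. A standard Gaussian lies in $[r,\kappa r]$ with probability at most $\varepsilon re^{-r^2/2}\le\varepsilon$. The probability is thus at most $\varepsilon$.

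3. *$\langle w,w'\rangle_M>q_M(w)$.* The law of $(w,w')$ is invariant under exchanging the vectors and under negating $w'$. Hence the four events
$$\pm\langle w,w'\rangle_M>q_M(w),\qquad\pm\langle w,w'\rangle_M>q_M(w')$$
are equally likely. Two with opposite signs are disjoint because $q_M\ge0$. Two with the same sign are disjoint by the Cauchy–Schwarz inequality. Each has probability at most $1/4$.

It follows that $\Pr(E_M)\le1/4+2\varepsilon$.

**One step size for all matrices.** The inequality $q_M(a)\ge q_M(b)$ is equivalent to

$$2\langle w,\kappa w'-w\rangle_M+\delta\,q_M(\kappa w'-w)\ge0.\tag{11}$$

Suppose (11) had probability above $1/4+3\varepsilon$ along a sequence $\delta_n\to0$ with PSD matrices $M_n$ of trace one. Pass to a subsequence with $M_n\to M$. An outcome that satisfies (11) for infinitely many $n$ lies in $E_M$. The reverse Fatou lemma gives $\Pr(E_M)\ge1/4+3\varepsilon$, a contradiction. So for all small $\delta$, the bound $1/4+3\varepsilon$ holds for every nonzero $M\succeq0$.

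**The matrix $-I$.** We have $|w|^2\ge k/2$ except with probability $O(1/k)$, and $\mathbb E\langle w,w'\rangle^2\le d^{-3}$. Thus $\kappa\langle w,w'\rangle<|w|^2$ except with probability $O(1/k)$. On this event, $|a|<|b|$ for all small enough $\delta$. Hence a small fixed $\delta$ gives $\Pr(|a|<|b|)\ge1-O(\varepsilon)$.

Conditioning on $\|a\|_1>\|b\|_1$ changes each probability by $O(\varepsilon)$. The lower bound on $\alpha(\ell_1^d)$ is Theorem 1. ∎

### C. Proof of Theorem 3

Write $D=D(X)\ge1$, and let $Z$ be a standard $\frac12$-stable variable.

**Lower bound.** Take functionals satisfying (4) with $\Delta=2D$. Let $f$ and $f'$ be independent copies of $\sum_jZ_jf_j$, where the $Z_j$ are independent copies of $Z$. Then $f(w)$ has the law of $N(w)Z$. Put $Fw=(f(w),f'(w))$ and use the form $\langle g,Fw\rangle^2$, with $g$ an independent standard Gaussian vector in the plane.

For an annotated triplet, let $u,v$ be $a+b$ and $a-b$ scaled to norm one. By (2) and (8), the triplet is satisfied with probability $\mathbb E\,\theta/\pi$, where $\theta=\angle(Fu,-Fv)$.

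Choose absolute constants $0<c_1<C_1$ with $\Pr(c_1\le|Z|\le C_1)\ge0.95$. With probability at least $0.8$, all four coordinates of $Fu$ and $Fv$ have absolute value in $[c_1,2C_1D]$. On this event there are two cases.

If $f(u)f(v)>0$, then $Fu$ and $-Fv$ lie on opposite sides of the vertical axis. Hence $\theta\ge|f(u)|/|Fu|\ge c/D$.

If $f(u)f(v)<0$, then

$$|\det(Fu,Fv)|=\big|f'\big(|f(v)|\,u+|f(u)|\,v\big)\big|.$$

By Lemma 2, the argument of $f'$ has norm at least $\min(|f(u)|,|f(v)|)\ge c_1$. Since $f'$ is independent of $f$, the determinant is at least $c_1^2$ in absolute value outside a further event of probability at most $0.05$. Then $\theta\ge\sin\theta\ge c/D^2$.

So $\theta\ge c/D^2$ with probability at least $0.75$. Averaging over the triplets proves the lower bound.

**Upper bound.** We may assume $D>1$. Fix $1<\Delta<D$. Among continuous functions on the unit sphere of $X$, the finite sums $\sum_j|f_j|^{1/2}$ form a convex cone. This cone misses the open convex set $\{h:1<h<\sqrt\Delta\}$.

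By the Hahn–Banach and Riesz theorems, some nonzero signed measure $m=m_+-m_-$ is nonpositive on the cone and nonnegative on the open set. The first property forces $m_-\ne0$. The second shows that $m_+$ has at least $\sqrt\Delta$ times the mass of $m_-$. Normalizing them to probability measures $\nu_\pm$ gives

$$\int|f|^{1/2}d\nu_+\le\Delta^{-1/2}\int|f|^{1/2}d\nu_-\qquad\text{for every linear }f.\tag{12}$$

Independently, let $\Gamma_i$ be the arrival times of a unit-rate Poisson process, let $\xi_i$ be uniform signs, and draw $y_i\sim\nu_-$ and $y\sim\nu_+$. Choose an absolute constant $K$ with $\Pr(\sum_i\Gamma_i^{-2}<K)\ge1/2$. Put

$$a=Ky,\qquad b=\sum_i\xi_i\Gamma_i^{-2}y_i.$$

The series converges absolutely almost surely, and $\Pr(\|a\|>\|b\|)\ge1/2$.

Fix a linear $f$. Campbell's formula gives $\mathbb Ee^{i\lambda f(b)}=e^{-s_f|\lambda|^{1/2}}$, where

$$s_f=c_0\int|f|^{1/2}d\nu_-,\qquad c_0=\int_0^\infty(1-\cos r^{-2})\,dr.$$

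Thus $f(b)$ has the law of $s_f^2Z$. By Fourier inversion the density of $Z$ is at most $2/\pi$, so $\Pr(|Z|<r)\le\min(1,4r/\pi)\le2\sqrt r$. If $s_f>0$, then (12) yields

$$\Pr(|f(a)|>|f(b)|)\le\frac{2\sqrt K}{s_f}\int|f|^{1/2}d\nu_+\le C\Delta^{-1/2}.$$

If $s_f=0$, then $f(a)=0$ almost surely by (12), and the probability is zero.

Given $M\succeq0$, take $f(w)=\langle g,M^{1/2}w\rangle$ with $g$ standard Gaussian. If $M$ satisfies a triplet, then $\langle a+b,a-b\rangle_M>0$. By (2) and (8), $|f(a)|>|f(b)|$ then has probability at least $1/2$. Hence $\Pr(q_M(a)>q_M(b))\le2C\Delta^{-1/2}$. Conditioning on $\|a\|>\|b\|$ at most doubles this bound. Now let $\Delta\to D$.

**The spaces $\ell_p^d$.** For a uniform sign vector $\xi$, the Khintchine and power mean inequalities give

$$\mathbb E|f_j(\xi)|^{1/2}\ge c\Big(\sum_if_j(e_i)^2\Big)^{1/4}\ge c\,d^{1/4}\cdot\frac1d\sum_i|f_j(e_i)|^{1/2}.$$

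Summing over $j$ and using (4) gives $\sqrt\Delta\,d^{1/(2p)}\ge cd^{1/4}$. Thus $D(\ell_p^d)\ge cd^{1/2-1/p}$, and the last claim follows from the upper bound. ∎

### D. Proof of Theorem 4

We use the existence of Tyler's scatter functional [5, 15]: *if $\mu$ gives measure zero to every proper linear subspace of $\mathbb R^d$, then some invertible $L$ satisfies $\mathbb E\,[Lx(Lx)^T/|Lx|^2]=I/d$.* Change coordinates so that $L=I$, and let $M=gg^T$ with $g$ standard Gaussian. By (8),

$$\psi:=\mathbb E_g\,\sigma_M(x;y,z)=1-\tfrac2\pi\angle(y-z,\ y+z-2x).$$

**Reduction to orthogonal points.** Let $r_x,r_y,r_z$ be the Euclidean lengths of the points. For pairwise orthogonal vectors of these lengths, $\psi$ would equal

$$\psi_0=\frac2\pi\arcsin\frac{r_y^2-r_z^2}{\sqrt{(r_y^2+r_z^2)(r_y^2+r_z^2+4r_x^2)}}.$$

Write the Gram matrix of $x/r_x,y/r_y,z/r_z$ as $I+H$. The normalization gives $\mathbb E\|H\|_F^2=6/d$. Up to an isometry, the actual points are the images of the orthogonal ones under $(I+H)^{1/2}$, which is within $\|H\|_F$ of the identity in operator norm.

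If $\|H\|_F<1$, this map turns each direction by at most $\frac\pi2\|H\|_F$. Hence $|\psi-\psi_0|\le2\|H\|_F$, and the same bound is trivial otherwise. It follows that

$$\mathbb E|\psi-\psi_0|\le2\sqrt{6/d}\le5/\sqrt d.\tag{13}$$

**An inequality for triangles.** Sort the lengths as $r_1<r_2<r_3$. The triangle with vertices $r_ie_i$ has angles $\pi/2>A_1>A_2>A_3$. Let $\theta_i\le\pi/2$ be the angle between the median from vertex $i$ and the opposite side. When vertex $i$ is the query, $|\psi_0|$ equals $\psi_i:=1-2\theta_i/\pi$.

By the exterior angle theorem, $\theta_i$ is at least the smaller of the angles at the other two vertices. So $\theta_2+\theta_3\ge A_3+A_2>\pi/2$, and

$$\psi_2+\psi_3\le1,\qquad0\le\psi_i\le1.\tag{14}$$

**Kendall's coefficient.** Each vertex is equally likely to be the query, so $\mathbb E|\psi_0|\le2/3$ by (14). With (13), this gives $\mathbb E_g\,\tau(M)\ge-2/3-5/\sqrt d$.

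**Spearman's coefficient.** The function $\psi_0$ is antisymmetric in $y,z$. It is increasing in $r_y$, because the derivative of the fraction has the sign of $r_z^2(r_y^2+r_z^2)+r_x^2(r_y^2+3r_z^2)$.

Let $t_x,t_y,t_z$ be the quantiles of the three lengths. They are independent and uniform on $[0,1]$. Put $h(x,y)=\mathbb E_z\psi_0$, which is increasing in $t_y$. Then

$$\begin{aligned}\mathbb E\,\sigma(x;y,y')h(x,y)&=\tfrac12\,\mathbb E\,\sigma(x;y,y')\big(h(x,y)-h(x,y')\big)\\&\ge-\tfrac12\,\mathbb E\,|h(x,y)-h(x,y')|\\&=-\mathbb E\,(2t_y-1)\psi_0=-\mathbb E\,|t_y-t_z|\,|\psi_0|.\end{aligned}$$

Let $t_1<t_2<t_3$ be the sorted quantiles, whose gaps have mean $1/4$. By (14),

$$3\,\mathbb E\,|t_y-t_z|\,|\psi_0|=\mathbb E\big[(t_3-t_2)(\psi_1+\psi_2)+(t_2-t_1)(\psi_2+\psi_3)\big]\le\tfrac24+\tfrac14.$$

With (13), this gives $\mathbb E_g\,\rho(M)\ge-3/4-15/\sqrt d$. ∎

### E. Proof of Theorem 5

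We need a standard small-ball estimate.

**Lemma 3.** *If $M\succeq0$ has trace one, then $\Pr(q_M(sG+w)\le\lambda)\le\sqrt{e\lambda}/s$ for all $w$ and all $s,\lambda>0$.*

*Proof.* Let $m_i$ be the eigenvalues of $M$. A shift only decreases the Laplace transform of a squared Gaussian. By Markov's inequality, the probability is at most

$$\sqrt e\ \mathbb E\,e^{-q_M(sG+w)/(2\lambda)}\le\sqrt e\prod_i(1+s^2m_i/\lambda)^{-1/2}\le\sqrt{e\lambda}/s.\qquad∎$$

From now on, $t_x,t_y,t_z$ denote the parameters used to generate the points.

**The true ranking.** The three spikes use distinct coordinates except with probability at most $3/d$. In that case the spikes of $x$ and $y$ are at distance $((2-t_x)^p+(2-t_y)^p)^{1/p}$, whose derivative in $t_y$ is at most $-c_p$. The Gaussian parts have expected $\ell_p$ norm at most $C_pd^{-\gamma}$. Excluding $|t_y-t_z|\le d^{-\gamma/2}$ and applying Markov's inequality, we obtain

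$$\sigma(x;y,z)=\operatorname{sign}(t_z-t_y)\tag{15}$$

except with probability $C_pd^{-\gamma/2}$. Substitute (15) into (5), average over $y'$, and use the antisymmetry of $\sigma_M$ in $y,z$. Up to errors of the same order,

$$\tau(M)=-\mathbb E\operatorname{sign}(t_y-t_z)\,\sigma_M,\qquad\rho(M)=-3\,\mathbb E\,(t_y-t_z)\,\sigma_M.\tag{16}$$

**The learned ranking.** Normalize $\operatorname{tr}M=1$. Then $\mathbb E[q_M(z)\mid t_z]\le s(t_z)^2+4/d\le5s(t_z)^2$. Lemma 3 and Jensen's inequality give

$$\Pr\big(q_M(y)\le9q_M(z)\mid t_y,t_z\big)\le\sqrt{45e}\ d^{-\gamma(t_y-t_z)}.$$

Call the triple *regular* if, in each of its three pairs, the point with the larger parameter has more than nine times the $q_M$ value of the other. Integrating the last bound shows that regularity fails with probability at most $C_p/\ln d$.

Consider a regular triple, and assume by symmetry that $t_y>t_z$. If also $t_y>t_x$, the triangle inequality for $\sqrt{q_M}$ gives $\sigma_M=1$. If $t_x$ is the largest, write

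$$q_M(x-y)-q_M(x-z)=q_M(y)-q_M(z)-2\langle x,y-z\rangle_M.$$

This is positive for at least one of $x$ and $-x$. Negating $x$ preserves the law, the parameters and regularity, so these triples contribute a nonnegative amount on average. For every symmetric weight $\omega(t_y,t_z)\in[0,1]$, we therefore have

$$\mathbb E\,\omega\operatorname{sign}(t_y-t_z)\,\sigma_M\ge\mathbb E\,\omega\,\mathbf 1[t_x\text{ is not the largest}]-C_p/\ln d.$$

The expectation on the right is $2/3$ for $\omega=1$, and $\frac13(\frac14+\frac12)=\frac14$ for $\omega=|t_y-t_z|$. Substituting into (16) proves both bounds. ∎

### F. Proof of Theorem 6

**The true ranking.** Given the parameters, $\|x-y\|_1/d$ has variance at most $2/d$. Its mean is $\sqrt{2/\pi}\ \mathbb E\sqrt{W+W'}$, where $W,W'$ are the variance factors of one coordinate of $x$ and of $y$. By strict concavity, the derivative of this mean in $t_y$ is

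$$-\eta\sqrt{2/\pi}\ \mathbb E\Big[\sqrt{W+1}-\tfrac12\sqrt{W+\tfrac12}-\tfrac12\sqrt{W+\tfrac32}\Big]\le-c\eta.$$

By Chebyshev's inequality, (15) fails with conditional probability at most $\min\{1,\,C/(d\eta^2(t_y-t_z)^2)\}$. The average of this bound is $O(1/(\eta\sqrt d))=O(d^{-1/12})$.

**The learned ranking.** Normalize $\|M\|_F=1$. Let $Q=q_M(x-y)-q_M(x-z)$, and let $Q^\circ$ be the same expression in the underlying Gaussian vectors $G_x,G_y,G_z$.

Put $w=x-y$ and $w^\circ=G_x-G_y$, and condition on the parameters. The pairs $(w_i,w_i^\circ)$ are independent and symmetric about the origin. Both entries have second moment $2$. They agree except on an event of probability at most $2\eta$ that is independent of the Gaussians. In the expansion

$$q_M(w)-q_M(w^\circ)=\sum_iM_{ii}\big(w_i^2-(w_i^\circ)^2\big)+2\sum_{i<j}M_{ij}\big(w_iw_j-w_i^\circ w_j^\circ\big),$$

the brackets are therefore centered and uncorrelated, and each has second moment $O(\eta)$. The same holds for $x-z$, so $\mathbb E(Q-Q^\circ)^2\le C\eta$.

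Next, $Q^\circ=\sqrt{12}\,U^TMV$, where $U=(G_y-G_z)/\sqrt2$ and $V=(G_y+G_z-2G_x)/\sqrt6$ are independent standard Gaussian vectors. Lemma 3 applied to $M^2$ gives $\Pr(|MV|^2\le\lambda)\le\sqrt{e\lambda}$. Given any $V$ outside this event, $|Q^\circ|\le\lambda$ has probability at most $\sqrt\lambda$. Consequently,

$$\Pr(\operatorname{sign}Q\ne\operatorname{sign}Q^\circ)\le3\sqrt\lambda+C\eta/\lambda^2.$$

For $\lambda=\eta^{2/5}$, this is $O(\eta^{1/5})=O(d^{-1/12})$.

Outside an event of probability $O(d^{-1/12})$, the factor $\sigma$ in (5) is thus a function of the parameters, and $\sigma_M$ equals $\operatorname{sign}Q^\circ$. The latter is independent of the parameters and has mean zero. Both coefficients are therefore $O(d^{-1/12})$ in absolute value. ∎
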